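\documentclass[reprint,amsmath,amssymb,aps,pre,nofootinbib]{revtex4-2}

\usepackage{bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}[1]{\mathbb E\!\left[#1\right]}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{Criticality and a Gaussian threshold for Boltzmann machines fitted to broadcast tree data}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Gaussian surrogates keep the covariance of hierarchical data, but lose the non-Gaussian statistics left by the top latent variables. For binary data, the natural improvement is the maximum-entropy law on the hypercube with the same mean and covariance, that is, a fully visible pairwise Boltzmann machine trained by maximum likelihood on infinitely many samples. In this work, we study how far this improvement goes for the leaves of the symmetric broadcast process on a binary tree, at any fixed noise $0<\varepsilon<\varepsilon_c$ below the reconstruction threshold. We prove that the machine fitted to the unlabeled leaves is a Dyson hierarchical ferromagnet, and that it is exactly critical. The excess kurtosis of its magnetization is of order $-1/P_\star$, where $P_\star$ is the sample scale that Garnier-Brun, Kulka and Lucibello found for linear classification. The generated magnetization is therefore asymptotically Gaussian if and only if $\varepsilon\ge\varepsilon_\star\approx0.080$, although that of the data never is. At $\varepsilon_\star$, which plays the role of an upper critical dimension, we obtain the logarithmic decay of the excess kurtosis together with its constant. The main tool is a two-sided bound, with absolute constants, on the fourth cumulant of the magnetization of every zero-field Dyson ferromagnet on a binary hierarchy, whatever its couplings.
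\end{abstract}

\maketitle

\section{Introduction}

Much of the statistical mechanics of learning replaces the data by a Gaussian vector with the same mean and covariance~\cite{goldt}. Garnier-Brun, Kulka and Lucibello~\cite{gkl} recently showed how this fails for one of the simplest hierarchical models, the broadcast process on a binary tree with flip probability $\varepsilon$. Throughout the reconstruction phase $0<\varepsilon<\varepsilon_c$, the sum of the $N$ leaves, or \textit{census}, remains non-Gaussian at infinite depth, and their theory of linear classification has to take its exact law as an input. They also identified a sample scale $P_\star$ for the onset of learning, which diverges with $N$ when $\varepsilon$ is at or above a second threshold $\varepsilon_\star<\varepsilon_c$. They closed by asking whether the non-Gaussian correlations of the tree are easy or hard for a generative model to reproduce.

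There is a natural way to improve on the Gaussian surrogate without supplying any further statistic. The leaves are spins, so one can maximize the entropy at fixed mean and covariance over $\{\pm1\}^N$ rather than over $\mathbb R^N$~\cite{jaynes}. The result is the pairwise Boltzmann machine~\cite{ahs}, the standard model of inverse statistical mechanics~\cite{nzb}. It is also the generative counterpart of the linear classifier, since each spin is a logistic regression on the others. Such a machine can have a bimodal magnetization, so one may hope that it rebuilds the hidden root as a collective variable.

In this work, we find the limits of this construction for the population maximum-likelihood fit without hidden units, at fixed $0<\varepsilon<\varepsilon_c$. We show that (i) the fit to the unlabeled leaves is a hierarchical ferromagnet of the type introduced by Dyson~\cite{dyson}; (ii) it is critical, in the sense that any fixed change of temperature makes it either paramagnetic or ordered; (iii) the excess kurtosis of its census is of order $-1/P_\star$. For $\varepsilon_\star\le\varepsilon<\varepsilon_c$, the machine thus matches every pair correlation and still generates an asymptotically Gaussian census. Supplying the root as a label does not help, as the census then follows the Gaussian mixture that one set out to improve. For $\varepsilon<\varepsilon_\star$, pair correlations do force a non-Gaussian census, although the joint law of the censuses of the two half-trees is still wrong.

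Fitted pairwise models have often been observed to lie near a critical point~\cite{mora}, and explanations have been proposed in terms of the inference procedure~\cite{mastromatteo} or of latent variables~\cite{schwab}. The broadcast model gives an example in which criticality can be proved on a whole interval of parameters. The power laws of the data, in contrast, come from the geometry of the tree and need no tuning~\cite{qin,kuhn}. Closest to our question, Gaitonde \textit{et al.}~\cite{gaitonde} use moments of the census to assess autoregressive samplers of the same data, and Tulinski \textit{et al.}~\cite{tulinski} develop a solvable theory of Boltzmann machines with a spherical constraint.

The fitted couplings are only known implicitly and depend on the depth, so the classical results on Dyson's model do not apply to them. These concern geometric couplings at their critical point, and are either perturbative~\cite{bleher} or computer-assisted, as is the proof by Hara, Hattori and Watanabe of Gaussianity for Ising spins in the marginal case~\cite{hhw}. We prove instead a bound that holds for arbitrary nonnegative couplings. It states that Aizenman's tree diagram bound~\cite{aizenman}, divided by a bubble sum, gives the fourth cumulant of the magnetization up to absolute constants. For the nearest-neighbor model on $\mathbb Z^4$, Aizenman and Duminil-Copin~\cite{adc} obtained an upper bound of this kind with some positive power of the bubble. In the hierarchical setting we get the first power and a matching lower bound. The idea of controlling the hierarchical flow of cumulants through the Lee--Yang property~\cite{newman} is taken from Ref.~\cite{hhw}. Hutchcroft~\cite{hutchcroft} has carried out a non-perturbative analysis of hierarchical percolation through related moment flows.

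In Sec.~\ref{sec:model}, we define the fits and derive the structure of their couplings. In Sec.~\ref{sec:theory}, we state the general bound (Sec.~\ref{sec:bound}), deduce the Gaussian threshold (Sec.~\ref{sec:threshold}) and criticality (Sec.~\ref{sec:critical}), and exhibit a mismatch that persists throughout the reconstruction phase (Sec.~\ref{sec:mismatch}). Section~\ref{sec:discussion} discusses what remains open. The appendices contain the longer proofs and the classical inequalities that we use.

\section{Pairwise models of tree-based data}
\label{sec:model}

\subsection{The data}

A uniform root spin $y=\pm1$ is sent down a binary tree of depth $\ell$, and is flipped independently with probability $\varepsilon$ along each edge. The data are the $N=2^\ell$ leaves $\bm x$. Following Ref.~\cite{gkl}, we set $\theta=1-2\varepsilon$ and $r=2\theta^2$. Throughout, $\varepsilon$ is fixed with
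\begin{equation}
 1<r<2,\quad\text{i.e.}\quad 0<\varepsilon<\varepsilon_c=\tfrac12(1-2^{-1/2}).
\end{equation}
The constants implied by $\asymp$, $\lesssim$ and $O(\cdot)$ are positive and may depend on $\varepsilon$, but never on $\ell$ or on the level $k$.

A \textit{block} $\Lambda$ of height $k$ is the set of $2^k$ leaves below a node, and its census is $C_\Lambda=\sum_{i\in\Lambda}x_i$. We write $C$ for the census of the whole tree, and $C_L,C_R$ for those of its halves. If $d(i,j)$ is the height of the smallest block containing $i$ and $j$, then
\begin{equation}
 \E{x_i\mid y}=y\theta^\ell,\qquad \E{x_ix_j\mid y}=\theta^{2d(i,j)}.
 \label{eq:moments}
\end{equation}
For a block $\Lambda$ of height $k$ with children $\Lambda',\Lambda''$, summing these correlations gives
\begin{equation}
\begin{aligned}
 \E{C_\Lambda^2\mid y}&=2^k(\mu_k+r^k),\\
 \E{(C_{\Lambda'}-C_{\Lambda''})^2\mid y}&=2^k\mu_k,
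\end{aligned}
\label{eq:blocks}
\end{equation}
where
\begin{equation}
 \mu_k=\gamma_\infty(r^k-1),\qquad \gamma_\infty=\frac{2-r}{2(r-1)}.
\end{equation}
The $\mu_k$, $1\le k\le\ell$, are the eigenvalues of the root-conditional covariance~\cite{gkl}.

The normalized census $yC/(2\theta)^\ell$ is a martingale in the depth, with mean one and variance $\gamma_\ell=\mu_\ell/r^\ell$. It therefore converges in $L^2$, as does the normalized census below any fixed node. The limiting moments computed in Refs.~\cite{gkl,gaitonde} give
\begin{equation}
 3-\frac{\E{C^4}}{\E{C^2}^2}\to\frac{6(r-1)^2(2r+3)}{(2r-1)(2r^2-1)}>0,
 \label{eq:gdata}
\end{equation}
so the census of the data is never asymptotically Gaussian.

Finally, the sample scale of Ref.~\cite{gkl} is
\begin{equation}
 P_\star=\frac{NB_\ell}{r^{2\ell}},\qquad B_\ell=\sum_{k=1}^\ell2^{-k}\mu_k^2.
\end{equation}
With $\omega=1-2\log_2r$ and $\varepsilon_\star=\frac12(1-2^{-1/4})$, which corresponds to $r=\sqrt2$, it behaves as
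\begin{equation}
 P_\star\asymp
 \begin{cases}
  N^\omega,&\varepsilon_\star<\varepsilon<\varepsilon_c,\\
  \log N,&\varepsilon=\varepsilon_\star,\\
  1,&0<\varepsilon<\varepsilon_\star.
 \end{cases}
 \label{eq:Pstar}
\end{equation}
We only use these definitions and exact statistics, and none of the replica predictions of Ref.~\cite{gkl}.

\subsection{The fitted machines}

A pairwise Boltzmann machine is a law on $\{\pm1\}^N$ of the form
\begin{equation}
 \nu(\bm x)\propto\exp\Big(\sum_ih_ix_i+\sum_{i<j}K_{ij}x_ix_j\Big),
 \label{eq:bm}
\end{equation}
with real parameters of either sign. We denote its averages by $\av{\cdot}$. For any data law of full support, there is exactly one choice of parameters that matches all first and second moments. It maximizes the population likelihood, and it has the largest entropy among laws with these moments~\cite{wj}. We consider the \textit{unlabeled fit}, to the law of $\bm x$, and the \textit{conditional fit}, to the law of $\bm x$ given $y=+1$. The latter is the binary analogue of one component of the Gaussian mixture considered in Ref.~\cite{gkl}. Both fits reproduce the second moments in Eqs.~\eqref{eq:moments} and~\eqref{eq:blocks}.

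By uniqueness, the fits inherit the symmetries of the tree. Hence $h_i=h$ and $K_{ij}=K_{d(i,j)}$. Setting $J_k=K_k-K_{k+1}$ with $K_{\ell+1}=0$, they take the form
\begin{equation}
 \nu(\bm x)\propto\exp\Big(hC+\frac12\sum_{k=1}^\ell J_k\sum_{|\Lambda|=2^k}C_\Lambda^2\Big),
 \label{eq:dyson}
\end{equation}
where the inner sum runs over blocks. In the unlabeled fit, $h=0$ by spin-flip symmetry. In the conditional fit, $J_\ell=0$. Indeed, the two halves are independent given the root, so the product of their separate fits already has the right moments.

We call Eq.~\eqref{eq:dyson} a \textit{Dyson ferromagnet} when all $J_k\ge0$. Given the couplings, let $Z_k$ be the census of an \textit{isolated} block, namely of the model \eqref{eq:dyson} on $2^k$ spins with couplings $J_1,\dots,J_k$ and no field. We write $\psi_k(z)=\log\av{\e^{zZ_k}}$ and
\begin{equation}
 \chi_k=\frac{\av{Z_k^2}}{2^k},\qquad g_k=3-\frac{\av{Z_k^4}}{\av{Z_k^2}^2},
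\end{equation}
so that $\chi_0=1$ and $g_0=2$. For the unlabeled fit, $-g_\ell$ is the excess kurtosis of the generated census.

\subsection{Structure of the couplings}
\label{sec:structure}

Positive correlations do not in general imply positive fitted couplings. Here, however, we can determine both their sign and their size.

\begin{theorem}\label{th:structure}
Let $0<\varepsilon<\varepsilon_c$. Both fits are Dyson ferromagnets, with $J_k\asymp(2r)^{-k}$ for $1\le k<\ell$. In the unlabeled fit this also holds for $k=\ell$, and in the conditional fit $h\asymp(2\theta)^{-\ell}$. In both cases, for $1\le k\le\ell$,
\begin{equation}
 \mu_k\le\chi_{k-1}\le\chi_k\le\mu_k+r^k.
 \label{eq:sandwich}
\end{equation}
\end{theorem}

The proof takes the rest of this section. It uses the Griffiths, Lebowitz and Lee--Yang theorems, which are stated in Appendix~\ref{app:tools}.

\subsubsection{Sign of the couplings}

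The first step is an exchange argument in the spirit of Ref.~\cite{mms}. Fix $k<\ell$ and a block of height $k+1$. Let $C_1,\dots,C_4$ be the censuses of its four grandchildren, with $\{1,2\}$ and $\{3,4\}$ the sibling pairs, and set $U=C_1-C_4$ and $V=C_2-C_3$. If we exchange the spin configurations of grandchildren $2$ and $3$, the only part of the exponent in Eq.~\eqref{eq:dyson} that changes is
\begin{multline}
 \tfrac12J_k\big[(C_1+C_2)^2+(C_3+C_4)^2\big]\\
 =\tfrac14J_k\big[(C_1+\dots+C_4)^2+U^2+V^2\big]+\tfrac12J_kUV.
\end{multline}
The exchange fixes $U$ and reverses $V$. Pairing each configuration with its image therefore gives
\begin{equation}
 \av{UV}=\av{UV\tanh(J_kUV/2)}.
 \label{eq:swap}
\end{equation}
The left-hand side is known from Eq.~\eqref{eq:moments},
\begin{equation}
 \av{UV}=2\cdot4^{k-1}(\theta^{2k}-\theta^{2k+2})=\tfrac12(1-\theta^2)(2r)^k.
\end{equation}
It is positive, so $J_k>0$. For the top coupling of the unlabeled fit, reversing all spins of one half gives in the same way
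\begin{equation}
 \av{C_LC_R\tanh(J_\ell C_LC_R)}=\av{C_LC_R}=\tfrac14(2r)^\ell,
 \label{eq:top}
\end{equation}
so $J_\ell>0$. In the conditional fit, $\psi_\ell'(h)=\av C>0$ and $\psi_\ell$ is even and convex, so $h>0$.

Both fits are thus ferromagnets, and the Lebowitz inequality applies. With Eq.~\eqref{eq:blocks}, it gives
\begin{equation}
 \av{U^2V^2}\le16\av{C_1^4}\le48\av{C_1^2}^2\lesssim(2r)^{2k}.
\end{equation}
Since the right-hand side of Eq.~\eqref{eq:swap} is at most $J_k\av{U^2V^2}/2$, we obtain $J_k\gtrsim(2r)^{-k}$. The same argument applies to Eq.~\eqref{eq:top}.

\subsubsection{Susceptibility of isolated blocks}

Removing couplings and fields lowers the pair correlations of a ferromagnet. This gives the last two inequalities of Eq.~\eqref{eq:sandwich}.

For the first one, fix a block $\Lambda$ of height $k$, and let $\Lambda_j$, $j\ge k$, be the block of height $j$ containing it. Given the spins outside $\Lambda$, its two children are isolated blocks reweighted by $\exp(K_kC_\Lambda^2/2+h_\Lambda C_\Lambda)$, where $h_\Lambda=h+\sum_{j>k}J_j(C_{\Lambda_j}-C_\Lambda)$ depends only on the outside. With $\zeta$ an independent standard Gaussian, introduce the Hubbard--Stratonovich field
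\begin{equation}
\begin{aligned}
 \phi&=h_\Lambda+K_kC_\Lambda+\sqrt{K_k}\,\zeta\\
 &=h+\sum_{j\ge k}J_jC_{\Lambda_j}+\sqrt{K_k}\,\zeta.
\end{aligned}
\label{eq:phi}
\end{equation}
Its Gaussian density cancels the quadratic term. Given $\phi$ and the outside, the children are thus independent isolated blocks in the field $\phi$, which is also trivially true if $K_k=0$. The second line of Eq.~\eqref{eq:blocks} becomes
\begin{equation}
 2^k\mu_k=2\av{\psi_{k-1}''(\phi)}.
 \label{eq:contrast}
\end{equation}
By Eq.~\eqref{eq:psi}, $\psi_{k-1}''\le2^{k-1}\chi_{k-1}$, which completes Eq.~\eqref{eq:sandwich}.

The right-hand side of Eq.~\eqref{eq:contrast} is also the mean conditional variance of $C_\Lambda$. It cannot exceed the mean square error $1/K_k$ of the estimator $(\phi-h_\Lambda)/K_k$. This yields the infrared-type bound
\begin{equation}
 J_k\le K_k\le\frac1{2^k\mu_k}\lesssim(2r)^{-k}.
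\end{equation}
Lastly, the conditional fit has $\psi_\ell'(h)=(2\theta)^\ell$ and $\psi_\ell''(h)=N\mu_\ell$. Equation~\eqref{eq:psi} then gives $hN\mu_\ell\le(2\theta)^\ell\le hN\chi_\ell$. As $N\mu_\ell\asymp N\chi_\ell\asymp(2\theta)^{2\ell}$, we get $h\asymp(2\theta)^{-\ell}$, and Theorem~\ref{th:structure} is proved.

\section{A non-perturbative theory of the generated census}
\label{sec:theory}

\subsection{A bound for arbitrary couplings}
\label{sec:bound}

Theorem~\ref{th:structure} gives the couplings only up to constants, which is far too coarse to locate a critical point. What the data do fix is the growth of the susceptibilities, $\chi_k\asymp r^k$. The next result shows that these suffice to determine the order of the fourth cumulant. It makes no reference to the broadcast process. Define the bubble sum
\begin{equation}
 \cB_\ell=\sum_{k=0}^\ell2^{-k}\chi_k^2.
\end{equation}

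\begin{theorem}\label{th:bubble}
There is an absolute constant $A$ such that, for every $\ell\ge0$ and all $J_1,\dots,J_\ell\ge0$,
\begin{equation}
 \frac12\,\frac{\chi_\ell^2}{2^\ell\cB_\ell}\le g_\ell\le A\,\frac{\chi_\ell^2}{2^\ell\cB_\ell}.
 \label{eq:bubble}
\end{equation}
\end{theorem}

For comparison, the tree diagram bound~\cite{aizenman} reads $g_\ell\le2\chi_\ell^2/2^\ell$. Together with Theorem~\ref{th:structure}, it would be enough to prove Gaussianity for $\varepsilon>\varepsilon_\star$. It gives no decay at $\varepsilon_\star$, and no lower bound.

The proof, given in Appendix~\ref{app:flow}, turns on the couplings one after the other and follows the cumulants $\kappa_n$ of the block census. The ratio $R=\kappa_2\kappa_6/\kappa_4^2$ equals $4$ for a single spin, and $10$ in a weakly coupled quartic theory. We show that it never leaves the interval $[4,10]$, and that the tree diagram bound improves at a rate proportional to $R-4$. The key point is that the Lee--Yang property pushes $R$ above $4$ when $g\le27/25$, while positivity of the moments forces $R>4$ when $1<g<2$. As the two ranges overlap, no smallness assumption is needed.

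\subsection{The Gaussian threshold}
\label{sec:threshold}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $0<\varepsilon<\varepsilon_c$. For every $\ell\ge1$, the unlabeled fit satisfies
\begin{equation}
 \frac16\Big(\frac{2-r}{2+r}\Big)^2\le\frac{g_\ell\,P_\star}{(1+\gamma_\ell)^2}\le\frac A2.
 \label{eq:main}
\end{equation}
In particular $g_\ell\asymp1/P_\star$. At $\varepsilon=\varepsilon_\star$,
\begin{equation}
 g_\ell=\frac{2(1+\sqrt2)^2}{3\ell}\big[1+O(\ell^{-1/2})\big].
 \label{eq:marginal}
\end{equation}
\end{theorem}

To prove Eq.~\eqref{eq:main}, set $\Gamma=(2+r)/(2-r)$. Since $\mu_k\ge(1-\theta^2)r^{k-1}$, Eq.~\eqref{eq:sandwich} gives $\chi_{k-1}\ge\mu_k$ and $\chi_k\le\Gamma\mu_k$. Moreover $\chi_0^2=1\le\Gamma^2\mu_1^2\le2\Gamma^2B_\ell$. For both fits we therefore have
\begin{equation}
 2B_\ell\le\cB_\ell\le3\Gamma^2B_\ell.
 \label{eq:BB}
\end{equation}
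In the unlabeled fit, $\chi_\ell=(1+\gamma_\ell)r^\ell$ exactly, and Eq.~\eqref{eq:main} follows from Theorem~\ref{th:bubble}. Equation~\eqref{eq:marginal} is proved in Appendix~\ref{app:marginal}.

The generated census thus has excess kurtosis of order $-N^{-\omega}$ above $\varepsilon_\star$, and of order $-1/\log N$ at $\varepsilon_\star$, where that of the data tends to about $-1.09$ by Eq.~\eqref{eq:gdata}. Below $\varepsilon_\star$, we have
\begin{equation}
 \frac{(1+\gamma_\ell)^2}{P_\star}\to\frac{r^2-2}{(2-r)^2}.
\end{equation}
Just below the threshold, all limit points of $g_\ell$ hence lie between two positive multiples of $\varepsilon_\star-\varepsilon$, so non-Gaussianity sets in continuously.

The dichotomy extends from the kurtosis to the joint law of the top blocks, and to the conditional fit.

\begin{theorem}\label{th:limit}
Consider either fit as $\ell\to\infty$.

(a) If $\varepsilon_\star\le\varepsilon<\varepsilon_c$, then for every fixed $j$ the $2^j$ variables $C_\Lambda/(2\theta)^\ell$, with $\Lambda$ of height $\ell-j$, converge jointly in law to the Gaussian vector with the limiting mean and covariance of the corresponding data. In the conditional fit, the skewness of $C$ is negative and of order $1/P_\star$ for large $\ell$.

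(b) If $0<\varepsilon<\varepsilon_\star$, the laws of $C/(2\theta)^\ell$ are tight, and none of their limit points is Gaussian.
\end{theorem}

The proof is in Appendix~\ref{app:limit}. The result has a direct meaning for classification. The log-likelihood ratio between the conditional fit and its mirror image is $2hC$, so the sign of the census is the Bayes rule for the generated data. For $\varepsilon_\star\le\varepsilon<\varepsilon_c$, its error on these data tends to $\Phi(-1/\sqrt{\gamma_\infty})$, with $\Phi$ the normal distribution function. This is exactly the value for the moment-matched Gaussian census of Ref.~\cite{gkl}.

\subsection{Criticality of the fit}
\label{sec:critical}

Since the fit can miss the bimodal structure that the root gives to the census, one may try to restore it by sampling at a slightly lower temperature. Any fixed change of temperature, however, alters the variance of the census by a power of $N$. Let $\av{\cdot}_\beta$ refer to the unlabeled fit with all couplings multiplied by $\beta$.

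\begin{theorem}\label{th:critical}
Let $0<\varepsilon<\varepsilon_c$ and $\beta>0$. With constants depending only on $\varepsilon$ and $\beta$,
\begin{equation}
 \av{C^2}_\beta\asymp
 \begin{cases}
  N,&\beta<1,\\
  N^{1+\log_2r},&\beta=1,\\
  N^2,&\beta>1.
 \end{cases}
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:critical}, by combining the lower bound of Theorem~\ref{th:bubble} with a differential inequality of Aizenman, Barsky and Fern\'andez~\cite{abf}.

Criticality gives a simple reading of Theorem~\ref{th:main}. A Dyson model with $J_k\asymp2^{-k(1+2/D)}$ is conventionally assigned the dimension $D$, so that the fit has
\begin{equation}
 D=\frac2{\log_2r},\qquad \omega=1-\frac4D.
\end{equation}
The reconstruction phase corresponds to $2<D<\infty$, and $\varepsilon_\star$ to the upper critical dimension $D=4$. The spectral moment $B_\ell$, which measures the noise in the learned weights in Ref.~\cite{gkl}, is the bubble sum of the fit up to constants. This is why $P_\star$ appears in a problem with infinitely many samples.

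\subsection{A mismatch throughout the reconstruction phase}
\label{sec:mismatch}

For $\varepsilon<\varepsilon_\star$, the previous results leave open the possibility that the fit has the correct large-scale statistics. A short argument excludes it, and does not depend on how the parameters are trained.

\begin{proposition}\label{pr:mismatch}
Let $0<\varepsilon<\varepsilon_c$. There are $\delta>0$ and $\ell_0$, depending only on $\varepsilon$, such that the following holds for $\ell\ge\ell_0$.

(a) Under any law proportional to $\e^{hC+H(\bm x)}$ with $h$ real and $H(-\bm x)=H(\bm x)$, the law of $C$ is at Kolmogorov distance at least $\delta$ from its law in the data given $y=+1$.

(b) Under any law \eqref{eq:dyson} with $h=0$ and real couplings, the law of $C_LC_R$ is at Kolmogorov distance at least $\delta$ from its law in the data.
\end{proposition}

To see this, let $T_\ell=C/(2\theta)^\ell$ in case (a), and $T_\ell=4C_LC_R/(2\theta)^{2\ell}$ in case (b). In the data, $T_\ell$ converges in $L^1$ to a variable $T$ of mean one. Changing the state of both root edges in case (a), or of one of them in case (b), reverses $T$. Hence
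\begin{equation}
 \E{f(-T)}\ge\varepsilon^2\,\E{f(T)}\quad\text{for all }f\ge0.
 \label{eq:ratio}
\end{equation}
Moreover, $T$ is unbounded above. Indeed, given $y=+1$ and no flip in the first $j$ generations, $2C_L/(2\theta)^\ell$ and $2C_R/(2\theta)^\ell$ have mean $\theta^{-j}$ and variance at most $2\gamma_\infty r^{-j}$.

In the model, reversing all spins, or those of one half, shows instead that $\nu(T_\ell=-t)=\e^{-at}\nu(T_\ell=t)$ for some real $a$. If the proposition failed, there would be a sequence of models along which $T_\ell$ converges in law to $T$ and $a\to a_\infty\in[-\infty,\infty]$. Let $f\ge0$ be continuous with compact support in $(0,\infty)$. If $a_\infty\le0$, then $\E{f(-T)}\ge\E{f(T)}$ for all such $f$, which contradicts $\E T=1$. If $a_\infty>a_0>0$, then $\E{f(-T)}\le\E{\e^{-a_0T}f(T)}$. This contradicts Eq.~\eqref{eq:ratio} when $f$ is supported far enough to the right with $\E{f(T)}>0$, and proves the proposition.

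\section{Discussion}
\label{sec:discussion}

We have asked how much of the large-scale structure of broadcast data follows from their pair correlations and from the fact that they are binary. For $\varepsilon_\star\le\varepsilon<\varepsilon_c$, the maximum-entropy model gives the top blocks exactly the limiting law of the Gaussian surrogate. In this range, the law of the census used by the hybrid theory of Ref.~\cite{gkl} is thus information that a pairwise fit does not even partially recover. For $\varepsilon<\varepsilon_\star$, the fit is non-Gaussian, but still differs from the data. This answers the generative question of Ref.~\cite{gkl} for fully visible pairwise machines, and gives the threshold $\varepsilon_\star$ a second meaning.

Several questions remain. Below $\varepsilon_\star$, we have not proved that the generated census converges, nor whether the conditional fit recovers the classification error of order $\varepsilon$ at small noise. Apart from Proposition~\ref{pr:mismatch}, our results on the fits concern maximum likelihood with infinitely many samples. Pseudo-likelihood training, which amounts to predicting a masked leaf by logistic regression, does not enforce the pair correlations and need not produce a critical model. Finally, a machine with one hidden spin per internal node represents the data exactly. It would be interesting to know how quickly the mismatch closes as hidden units are added.

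\begin{thebibliography}{99}

\bibitem{goldt} S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, The Gaussian equivalence of generative models for learning with shallow neural networks, in \textit{Mathematical and Scientific Machine Learning} (PMLR, 2022).

\bibitem{gkl} J. Garnier-Brun, F. Kulka, and C. Lucibello, Statistical mechanics of linear classification on hierarchical tree data, arXiv:2611.28824.

\bibitem{jaynes} E. T. Jaynes, Phys. Rev. \textbf{106}, 620 (1957).

\bibitem{ahs} D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, Cognitive Science \textbf{9}, 147 (1985).

\bibitem{nzb} H. C. Nguyen, R. Zecchina, and J. Berg, Adv. Phys. \textbf{66}, 197 (2017).

\bibitem{dyson} F. J. Dyson, Commun. Math. Phys. \textbf{12}, 91 (1969).

\bibitem{mora} T. Mora and W. Bialek, J. Stat. Phys. \textbf{144}, 268 (2011).

\bibitem{mastromatteo} I. Mastromatteo and M. Marsili, J. Stat. Mech. P10012 (2011).

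\bibitem{schwab} D. J. Schwab, I. Nemenman, and P. Mehta, Phys. Rev. Lett. \textbf{113}, 068102 (2014).

\bibitem{qin} C. Qin and L. J. Colwell, Proc. Natl. Acad. Sci. USA \textbf{115}, 690 (2018).

\bibitem{kuhn} M. K\"uhn and B. Rosenow, Power-law correlations without apparent temperature-tuned criticality in fixed-tree hierarchical languages, arXiv:2610.24334.

\bibitem{gaitonde} J. Gaitonde, F. Koehler, E. Mossel, J. Shin, and A. Sly, A hierarchical language model with predictable scaling laws and provable benefits of reasoning, arXiv:2605.13687.

\bibitem{tulinski} T. Tulinski, S. Cocco, R. Monasson, and J. Fernandez-de-Cossio-Diaz, Spherical Boltzmann machines: a solvable theory of learning and generation in energy-based models, arXiv:2605.09031.

\bibitem{bleher} P. M. Bleher and Ya. G. Sinai, Commun. Math. Phys. \textbf{33}, 23 (1973); \textbf{45}, 247 (1975).

\bibitem{hhw} T. Hara, T. Hattori, and H. Watanabe, Commun. Math. Phys. \textbf{220}, 13 (2001).

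\bibitem{aizenman} M. Aizenman, Commun. Math. Phys. \textbf{86}, 1 (1982).

\bibitem{adc} M. Aizenman and H. Duminil-Copin, Ann. Math. \textbf{194}, 163 (2021).

\bibitem{newman} C. M. Newman, Commun. Math. Phys. \textbf{41}, 1 (1975).

\bibitem{hutchcroft} T. Hutchcroft, Critical cluster volumes in hierarchical percolation, arXiv:2211.05686.

\bibitem{wj} M. J. Wainwright and M. I. Jordan, Found. Trends Mach. Learn. \textbf{1}, 1 (2008), Chap.~3.

\bibitem{mms} A. Messager and S. Miracle-Sol\'e, J. Stat. Phys. \textbf{17}, 245 (1977).

\bibitem{abf} M. Aizenman, D. J. Barsky, and R. Fern\'andez, J. Stat. Phys. \textbf{47}, 343 (1987).

\bibitem{griffiths} R. B. Griffiths, J. Math. Phys. \textbf{8}, 478 and 484 (1967); D. G. Kelly and S. Sherman, J. Math. Phys. \textbf{9}, 466 (1968).

\bibitem{lebowitz} J. L. Lebowitz, Commun. Math. Phys. \textbf{35}, 87 (1974).

\bibitem{ly} T. D. Lee and C. N. Yang, Phys. Rev. \textbf{87}, 410 (1952).

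\end{thebibliography}

\appendix

\section{Classical inequalities}
\label{app:tools}

We use four results on a finite model \eqref{eq:bm} with $K_{ij}\ge0$ and a uniform field $h\ge0$.

\textit{Griffiths}~\cite{griffiths}. Each $\av{x_ix_j}$ is nondecreasing in $h$ and in every coupling.

\textit{Lebowitz}~\cite{lebowitz}. At $h=0$, the joint cumulant of any four spins, distinct or not, is nonpositive. Hence $\av{C_\Lambda^4}\le3\av{C_\Lambda^2}^2$. This consequence also holds for $h>0$, since even moments are unchanged when the field is replaced by a coupling to one extra spin.

\textit{Lee--Yang}~\cite{ly,newman}. At $h=0$, let $Z=\sum_iw_ix_i$ with $w_i\ge0$. Then $\av{\e^{zZ}}$ has only purely imaginary zeros. Being even and of exponential type, it factorizes as
\begin{equation}
 \e^{\psi(z)}:=\av{\e^{zZ}}=\prod_j(1+b_jz^2),
 \label{eq:ly}
\end{equation}
with $b_j>0$ and $\sum_jb_j<\infty$. The even cumulants of $Z$ are thus
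\begin{equation}
 \kappa_{2m}=(-1)^{m+1}\frac{(2m)!}m\sum_jb_j^m.
 \label{eq:cumulants}
\end{equation}
Differentiating Eq.~\eqref{eq:ly} and using $1-3u\le(1-u)/(1+u)^2\le1/(1+u)\le1$ for $u\ge0$ gives, for real $z$,
\begin{equation}
 \kappa_2+\tfrac12\kappa_4z^2\le\psi''(z)\le\frac{\psi'(z)}z\le\kappa_2.
 \label{eq:psi}
\end{equation}

\textit{Aizenman--Barsky--Fern\'andez}~\cite{abf}. Suppose that the couplings are $\beta K_{ij}$, with $K$ translation invariant on a finite torus. Then $M(\beta,h)=\av{x_i}$ satisfies
\begin{equation}
 M\le h\,\partial_hM+M^3+\beta M^2\,\partial_\beta M.
 \label{eq:abf}
\end{equation}
A Dyson ferromagnet on $2^n$ spins is translation invariant on the torus $(\mathbb Z/2\mathbb Z)^n$, because $d(i,j)$ depends only on the bitwise difference of the labels $i$ and $j$.

\section{Flow of the cumulants}
\label{app:flow}

Here we prove Theorem~\ref{th:bubble}.

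\subsection{The flow}

The law of $Z_k$ is obtained from that of $Z_{k-1}$ in two steps. We first add two independent copies of $Z_{k-1}$. We then reweight the law of the sum $Z$ by $\e^{tZ^2/2}$, with $t$ increasing from $0$ to $J_k$. We call this second step \textit{stage} $k$. At all times $Z$ is the census of a zero-field ferromagnet, so Eq.~\eqref{eq:ly} applies. During stage $k$, we define in terms of its cumulants
\begin{equation}
 \chi=\frac{\kappa_2}{2^k},\quad g=-\frac{\kappa_4}{\kappa_2^2},\quad R=\frac{\kappa_2\kappa_6}{\kappa_4^2},\quad Y=\frac{\chi^2}{2^kg}.
\end{equation}
Let $Y_k$ be the value of $Y$ at the end of the stage. The theorem states that $\cB_\ell/A\le Y_\ell\le2\cB_\ell$.

A single spin has $g=2$, $R=4$ and $Y_0=1/2$. Adding two copies doubles all cumulants, so it halves $g$ and leaves $\chi$, $R$ and $Y$ unchanged. During a stage $0<g<2$, since $|Z|$ is not constant, and each stage starts with $g\le1$.

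Under the reweighting, $\partial_t\psi=\frac12(\psi''+\psi'^2-\kappa_2)$. Expanding in $z$,
\begin{equation}
\begin{aligned}
 \partial_t\kappa_2&=\kappa_2^2+\tfrac12\kappa_4,\\
 \partial_t\kappa_4&=4\kappa_2\kappa_4+\tfrac12\kappa_6,\\
 \partial_t\kappa_6&=6\kappa_2\kappa_6+10\kappa_4^2+\tfrac12\kappa_8.
\end{aligned}
\label{eq:kflow}
\end{equation}
Let $a_j=b_j/\sum_ib_i$ and $p_m=\sum_ja_j^m$, so that $p_1=1$. By Eq.~\eqref{eq:cumulants},
\begin{equation}
 g=3p_2,\qquad R=\frac{10\,p_3}{3\,p_2^2},\qquad \frac{\kappa_8}{\kappa_2^4}=-630\,p_4.
\end{equation}
We use the time $\tau$ defined by $\dd\tau=\kappa_2\,\dd t$, with $\tau=0$ at the start of the stage, and denote $\tau$ derivatives by a dot. Equations~\eqref{eq:kflow} become
\begin{align}
 \dot\chi/\chi&=1-g/2,\label{eq:chiflow}\\
 \dot g/g&=2+g-Rg/2,\label{eq:gflow}\\
 \dot R&=10-R+R(R-\tfrac12)g-35\,p_4/p_2^2.\label{eq:Rflow}
\end{align}
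The first two give $\dot Y/Y=(R-4)g/2$. As $\chi$ is strictly increasing, this can be written as
\begin{equation}
 \frac{\dd Y}{\dd(\chi^2)}=2^{-k-1}\,\frac{R-4}{2-g}.
 \label{eq:Yflow}
\end{equation}

\subsection{Lower bound}

By the Cauchy--Schwarz inequality, $p_4\ge p_3^2/p_2$, so that $35p_4/p_2^2\ge\frac{21}{20}R^2g$. Equation~\eqref{eq:Rflow} then gives $\dot R\le10-R$. Since $R$ starts at $4$ and is unchanged between stages, $R\le10$ at all times.

During stage $k$, the quantity $Y-2^{1-k}\chi^2$ is positive exactly when $g<1/2$. In that case $(R-4)/(2-g)\le4$, so it is nonincreasing by Eq.~\eqref{eq:Yflow}. It therefore never exceeds the positive part of its initial value, which is at most $Y_{k-1}$. Hence $Y_k\le Y_{k-1}+2^{1-k}\chi_k^2$, and summing over $k$ gives $Y_\ell\le2\cB_\ell$.

\subsection{Upper bound}

We need two estimates on $R$. For the first, normalize $Z$ to unit variance. Its fourth and sixth moments are then $3-g$ and $Rg^2-15g+15$, and $\av{Z^4}^2\le\av{Z^2}\av{Z^6}$ reads
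\begin{equation}
 \frac{R-4}{2-g}\ge\frac{3(g-1)}{g^2}.
 \label{eq:strong}
\end{equation}
For the second, note that $a_j\le\sqrt{p_2}$ for all $j$. Expanding $\sum_ja_j(\sqrt{p_2}-a_j)(a_j-\frac23p_2)^2\ge0$ gives
\begin{equation}
 \frac{p_4}{p_2^2}\le\sqrt{\frac g3}\Big(\frac{3R}{10}-\frac89\Big)+\frac g3\Big(\frac{2R}5-\frac49\Big).
 \label{eq:p4}
\end{equation}
Inserting this in Eq.~\eqref{eq:Rflow} yields $\dot R\ge F(g,R)$ for an explicit function $F$, continuous on $g\ge0$, with
\begin{equation}
 F(g,4)=6+\frac{14}{27}\,g-\frac{98}9\sqrt{\frac g3}.
\end{equation}
This expression decreases on $[0,2]$, and equals $2/75$ at $g_*=27/25$. By uniform continuity, there is an absolute constant $0<\eta\le1/10$ such that
\begin{equation}
 \dot R\ge\tfrac1{50}\quad\text{if }g\le g_*\text{ and }|R-4|\le\eta.
 \label{eq:weak}
\end{equation}

It follows that $R\ge4$ at all times. Indeed, whenever $4-\eta\le R<4$, Eq.~\eqref{eq:strong} forces $g<1$, and Eq.~\eqref{eq:weak} shows that $R$ is increasing. So $R$ cannot enter this interval from above. In particular, $Y$ never decreases.

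We next claim that, throughout each stage,
\begin{equation}
 \frac{R-4}{2-g}\ge\frac12\min\Big(\eta,\frac\tau{50}\Big).
 \label{eq:gain}
\end{equation}
If $g\ge g_*$, the right-hand side of Eq.~\eqref{eq:strong} is at least $1/5$, which suffices. If $g<g_*$, go back to the last time of the stage at which $g=g_*$, or to the start of the stage if there is none. At that time, $R-4\ge(2-g_*)/5>\eta$ in the first case, and $R-4\ge0$ in the second. From then on $g\le g_*$, so $R-4$ grows at rate at least $1/50$ whenever it lies in $[0,\eta]$. In both cases $R-4\ge\min(\eta,\tau/50)$ at the present time, which proves the claim.

Call a level $k\ge1$ \textit{active} if $\chi_k^2\ge\frac32\chi_{k-1}^2$. For an active level, consider the part of the stage where $\chi^2\ge\frac56\chi_k^2$. There, Eq.~\eqref{eq:chiflow} gives $\tau\ge\log(\chi/\chi_{k-1})\ge\frac12\log\frac54$. Integrating Eq.~\eqref{eq:Yflow} over this part with Eq.~\eqref{eq:gain}, we obtain
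\begin{equation}
 Y_k-Y_{k-1}\ge\eta'\,2^{-k}\chi_k^2
\end{equation}
for an absolute constant $\eta'>0$. The active levels thus contribute at most $Y_\ell/\eta'$ to $\cB_\ell$. For any other level $k\ge1$, the term $2^{-k}\chi_k^2$ is at most $3/4$ of the preceding one. Therefore
\begin{equation}
 \cB_\ell\le1+Y_\ell/\eta'+\tfrac34\cB_\ell.
\end{equation}
As $Y_\ell\ge1/2$, this gives $\cB_\ell\le AY_\ell$ with $A=8+4/\eta'$.

\section{The marginal case}
\label{app:marginal}

We prove Eq.~\eqref{eq:marginal}. At $r=\sqrt2$, Eq.~\eqref{eq:sandwich} gives $2^{-k}\chi_k^2\asymp1$, so $Y_k\asymp k+1$ by Theorem~\ref{th:bubble}. Since $Y$ and $\chi$ are nondecreasing, $g=O(1/k)$ throughout stage $k$.

Equations~\eqref{eq:Rflow} and~\eqref{eq:p4}, together with $4\le R\le10$, give $\dot R\ge10-R-O(\sqrt g)$. From the start of stage $\lceil k/2\rceil$ onwards, the error term is $O(k^{-1/2})$. By Eq.~\eqref{eq:chiflow}, the total time $\tau$ elapsed between that point and the start of stage $k$ is at least $\frac k2\log r-O(1)$. Hence $10-R=O(k^{-1/2})$ throughout stage $k$, and Eq.~\eqref{eq:Yflow} gives
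\begin{equation}
 Y_k-Y_{k-1}=\tfrac32\,2^{-k}(\chi_k^2-\chi_{k-1}^2)+O(k^{-1/2}).
\end{equation}
For the boundedly many stages in which $g$ may exceed one, this holds simply because $Y_k=O(1)$. Summing over $k$,
\begin{equation}
 Y_\ell=\tfrac34\cB_\ell+O(\sqrt\ell).
\end{equation}

It remains to evaluate $\cB_\ell$. In Eq.~\eqref{eq:phi} we have $h=0$, $J_j\le K_j\lesssim(2r)^{-j}$ and $\av{C_{\Lambda_j}^2}\lesssim(2r)^j$, so the triangle inequality gives $\av{\phi^2}\lesssim(2r)^{-k}$. Inserting the lower bound of Eq.~\eqref{eq:psi} in Eq.~\eqref{eq:contrast},
\begin{equation}
 1\ge\frac{\mu_k}{\chi_{k-1}}\ge1-2^{k-2}g_{k-1}\chi_{k-1}\av{\phi^2}=1-O(1/k).
\end{equation}
Since also $\chi_{k-1}\asymp\mu_k$, we get $\cB_\ell=2B_\ell+O(\log(2\ell))$, while $B_\ell=\gamma_\infty^2\ell+O(1)$. Finally, $\chi_\ell^2/N=(1+\gamma_\ell)^2$, so that
\begin{equation}
 g_\ell=\frac{(1+\gamma_\ell)^2}{Y_\ell}=\frac{2(1+\gamma_\infty)^2}{3\gamma_\infty^2\,\ell}\big[1+O(\ell^{-1/2})\big].
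\end{equation}
This is Eq.~\eqref{eq:marginal}, because $(1+\gamma_\infty)/\gamma_\infty=r/(2-r)=1+\sqrt2$.

\section{Limit laws}
\label{app:limit}

We prove Theorem~\ref{th:limit}. Let $\nu_0$ be the fit with its field set to zero, and let $\bm W$ be the vector of the $2^j$ variables $W_\Lambda=C_\Lambda/(2\theta)^\ell$. The fit is $\nu_0$ reweighted by $\exp(\hat h\sum_\Lambda W_\Lambda)$, where $\hat h=h(2\theta)^\ell$ is bounded by Theorem~\ref{th:structure}. For both fits, Eqs.~\eqref{eq:sandwich}, \eqref{eq:bubble} and~\eqref{eq:BB} give $N\chi_\ell\asymp(2\theta)^{2\ell}$ and $g_\ell\asymp1/P_\star$.

Let $\bm w$ have nonnegative entries. Since $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, Eq.~\eqref{eq:ly} gives, under $\nu_0$,
\begin{equation}
\begin{aligned}
 0&\le\tfrac12\Var(\bm w\cdot\bm W)-\log\av{\e^{\bm w\cdot\bm W}}\\
 &\le\tfrac1{24}|\kappa_4(\bm w\cdot\bm W)|\lesssim\|\bm w\|_\infty^4\,g_\ell.
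\end{aligned}
\label{eq:mgf}
\end{equation}
The last step holds because all joint fourth cumulants of the spins have the same sign. The coordinates of $\bm W$ are symmetric with bounded variances, so the first line shows that they are uniformly sub-Gaussian. Every sequence of depths thus has a subsequence along which $\hat h$ converges and the law of $\bm W$ under $\nu_0$ converges, together with its moments and exponential moments. Along it, the law of $\bm W$ under the fit converges, with its moments, to an exponential tilt of that limit.

If $\varepsilon\ge\varepsilon_\star$, then $g_\ell\to0$ by Eq.~\eqref{eq:Pstar}. By Eq.~\eqref{eq:mgf}, the limit under $\nu_0$ has a Gaussian generating function on the positive orthant, and hence everywhere by analyticity. Its exponential tilts are also Gaussian. The mean and covariance under the fit are those of the data, which converge. All subsequences therefore have the same limit.

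If $\varepsilon<\varepsilon_\star$, take $j=0$. As $g_\ell\gtrsim1$, the limit under $\nu_0$ has a nonzero fourth cumulant. None of its exponential tilts can be Gaussian, since tilting back would make it Gaussian too.

It remains to estimate the skewness $\psi_\ell'''(h)/\psi_\ell''(h)^{3/2}$ of the conditional fit for $\varepsilon\ge\varepsilon_\star$. By Eq.~\eqref{eq:ly},
\begin{equation}
 \psi_\ell'''(h)=-\sum_i\frac{4b_i^2h\,(3-b_ih^2)}{(1+b_ih^2)^3}.
\end{equation}
Here $12\sum_ib_i^2=g_\ell(N\chi_\ell)^2$ and $h^2N\chi_\ell\asymp1$, so $\max_ib_ih^2\lesssim\sqrt{g_\ell}\to0$. Thus $\psi_\ell'''(h)\sim-g_\ell(N\chi_\ell)^2h$. Since $\psi_\ell''(h)=N\mu_\ell\asymp N\chi_\ell$, the skewness is negative and of order $g_\ell\asymp1/P_\star$.

\section{Change of temperature}
\label{app:critical}

We prove Theorem~\ref{th:critical}. Let $\chi_k(\beta)$ and $\cB_k(\beta)$ refer to the couplings $\beta J_k$, so that $\av{C^2}_\beta=N\chi_\ell(\beta)$. The case $\beta=1$ is Eq.~\eqref{eq:blocks}. As $1\le\chi_\ell(\beta)\le N$, we only need an upper bound for $\beta<1$ and a lower bound for $\beta>1$, at large $\ell$.

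We first establish two bounds on a single stage,
\begin{align}
 \frac1{\chi_k}&\ge\frac1{\chi_{k-1}}-2^k\beta J_k,\label{eq:up}\\
 \chi_k&\ge\frac{2\chi_{k-1}}{1+\exp(-2^k\beta J_k\chi_{k-1})}.\label{eq:down}
\end{align}
The first follows from $\partial_t(1/\kappa_2)=-(1-g/2)\ge-1$. For the second, let $m_n=\av{Z^n}$, and let $v=2^k\chi_{k-1}$ be the value of $m_2$ at the start of the stage. At that time $m_4/m_2=(3-g)v\ge2v$. This bound persists, since $\partial_t(m_4/m_2)=(m_2m_6-m_4^2)/(2m_2^2)\ge0$. Hence $\partial_tm_2=\frac12(m_4-m_2^2)\ge\frac12m_2(2v-m_2)$, which integrates to Eq.~\eqref{eq:down}.

Next, consider an isolated block of height $n$ in a small field $h$. Its magnetization is $M=\chi_nh-\frac162^ng_n\chi_n^2h^3+O(h^5)$. The terms of order $h^3$ in Eq.~\eqref{eq:abf} give $2^ng_n/3\le\chi_n+\beta\,\partial_\beta\chi_n$. With the lower bound of Theorem~\ref{th:bubble}, this becomes
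\begin{equation}
 \beta\,\partial_\beta\log\chi_n\ge\frac{\chi_n}{6\cB_n}-1.
 \label{eq:amplify}
\end{equation}
We claim that for all $0<\beta_1<\beta_2$ and $L>1$ there is an $n$, independent of $\ell$, such that for $\ell\ge n$ the two conditions
\begin{equation}
 \chi_n(\beta_1)\ge\frac{r^n}L,\qquad \max_{k\le n}\frac{\chi_k(\beta_2)}{r^k}\le L
 \label{eq:window}
\end{equation}
cannot both hold. If they did, monotonicity in $\beta$ would give, on all of $[\beta_1,\beta_2]$,
\begin{equation}
 \frac{\chi_n}{\cB_n}\ge\frac{r^n}{L^3\sum_{k=0}^n(r^2/2)^k}.
\end{equation}
The right-hand side diverges with $n$ because $1<r<2$. For $n$ large enough, integrating Eq.~\eqref{eq:amplify} would give $\chi_n(\beta_2)/\chi_n(\beta_1)>L^2$, which contradicts Eq.~\eqref{eq:window}.

For $\beta<1$, take $(\beta_1,\beta_2)=(\beta,1)$. By Theorem~\ref{th:structure}, we can choose $L$ such that $\chi_k(1)\le Lr^k$ and $\sum_{j>k}2^jJ_j\le\frac12Lr^{-k}$ for all $k\le\ell$ and all $\ell$. The first condition of Eq.~\eqref{eq:window} must then fail, so $1/\chi_n(\beta)>Lr^{-n}$. Summing Eq.~\eqref{eq:up} over $n<k\le\ell$ gives $\chi_\ell(\beta)\le2r^n/L$, uniformly in $\ell$.

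For $\beta>1$, take $(\beta_1,\beta_2)=(1,\beta)$. By Theorem~\ref{th:structure}, $2^kJ_k\ge\lambda r^{1-k}$ for some $\lambda>0$ depending only on $\varepsilon$. Choose $L$ such that $\chi_k(1)\ge r^k/L$ for all $k\le\ell$ and all $\ell$, and such that
\begin{equation}
 q:=\frac2{r(1+\e^{-\lambda L})}>1.
\end{equation}
Now the second condition of Eq.~\eqref{eq:window} fails, so $\chi_k(\beta)>Lr^k$ for some $k\le n$. By induction, Eq.~\eqref{eq:down} gives $\chi_{k+j}(\beta)\ge Lq^jr^{k+j}$ for $0\le j\le\ell-k$. Inserting this back in Eq.~\eqref{eq:down},
\begin{equation}
 \chi_\ell(\beta)\ge2^{\ell-n}\prod_{j\ge0}\big(1+\e^{-\lambda Lq^j}\big)^{-1}.
\end{equation}
The product is positive and independent of $\ell$, so $\chi_\ell(\beta)\gtrsim N$, which completes the proof.

\end{document}
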